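\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multiscale smoothing mini-batch quasi-Newton method with near-optimal iteration complexity for nonsmooth convex stochastic composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many mini-batch iterations a smoothing method needs when the nonsmooth component is built from smooth convex functions by a bounded number of nested maxima and expectations. An iteration reveals one vector: the average of a mini-batch of stochastic gradients of the smoothed objective at one point. Existing methods need $O(1/\epsilon)$ such iterations. We propose a multiscale smoothing quasi-Newton (MSQN) method that needs $\tilde O(\epsilon^{-2/3})$ iterations and $\tilde O(\epsilon^{-2})$ samples in total. The bound holds on every compact convex set, does not depend on the dimension, and is polylogarithmic in the number of pieces of each maximum. The pieces may be nonlinear, and the noise needs only a finite variance. For every batch size, we prove a lower bound for randomized methods that matches up to logarithmic factors.
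\end{abstract}

\section{Introduction}

We study the nonsmooth convex stochastic composite problem
\begin{equation}\label{prob}
\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad h(x)=E\Big[\max_{1\le j\le q}c_j(x,\xi)\Big].
\end{equation}
Here $X\subset\R^n$ is a compact convex set of diameter at most $D$. The function $f$ is convex on $\R^n$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f\|\le G_0$ on $X$. Each piece $c_j(\cdot,\xi)$ is either a smooth convex function or again an expectation of a maximum; see Definition~\ref{def:class}. An unbounded feasible set can be intersected with a ball known to contain a solution.

In the deterministic setting, Nesterov \cite{Nesterov} showed that a function with a bilinear max structure can be minimized to accuracy $\epsilon$ in $O(1/\epsilon)$ iterations. One replaces $h$ by an approximation $\tilde h_\mu$ with error $O(\mu)$ and an $O(1/\mu)$-Lipschitz gradient, and applies an accelerated gradient method. More general approximations are treated in \cite{BT,Chen}. For a finite maximum the usual choice is log-sum-exp, also called the Neural Networks smoothing function.

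In the stochastic setting, $\Omega(\epsilon^{-2})$ samples are necessary \cite{NY}, but smoothing allows them to be processed in large batches \cite{DBW,OG,JSBG}. Our starting point is the AdaSMSAG method of Wang and Zhang \cite{WZ1}. It needs neither a bilinear max structure nor a proximal operator, and it has error $O(\ln N/N)$ after $N$ mini-batch iterations. Their later paper \cite{WZ2} treats expectations of maxima explicitly and attains $O(1/\epsilon)$ iterations with $O(\epsilon^{-2})$ samples. These papers raise the question of how far smoothing can reduce the number of iterations without increasing the number of samples. To our knowledge, $O(1/\epsilon)$ is the best published dimension-free bound for \eqref{prob} in their model.

Smaller counts are known for stronger oracles. Carmon et al.\ \cite{Ball} minimize a log-sum-exp of affine functions with $\tilde O(\epsilon^{-2/3})$ linear system solves. The related methods of \cite{Inside,Resque} use many individual gradients for each subproblem. Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2,KOS3} broke the $1/\epsilon$ barrier for matrix games and reached $\tilde O(\epsilon^{-2/3})$ matrix-vector products. This is nearly optimal for deterministic \cite{KS} and randomized \cite{WF} methods. Their algorithms require a bilinear objective, and exact products of the matrix and its transpose with vectors chosen by the algorithm.

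We keep the weaker oracle of \cite{WZ1}. Let $\tilde\psi_\mu=f+\tilde h_\mu$, where $\tilde h_\mu$ is obtained by replacing every maximum in $h$ by log-sum-exp.

\begin{assumption}\label{ass}
Given $\mu>0$ and a query point $x$, a stochastic first-order oracle ($\mathcal{SFO}$) returns a random vector with mean $\nabla\tilde\psi_\mu(x)$ and mean squared error at most $\sigma^2$. Different calls use independent randomness.
\end{assumption}

An \emph{iteration} consists of $m$ calls at one pair $(x,\mu)$, and the method sees only their average. Let $G$ bound the gradients of the smooth pieces on $X$. We prove that, for a fixed nesting depth, the number of iterations needed to guarantee $E[\psi(y)-\psi^*]\le\epsilon$ is
\begin{equation}\label{main}
\tilde\Theta\bigg(1+\Big(\frac{GD}{\epsilon}\Big)^{2/3}+\Big(\frac{LD^2}{\epsilon}\Big)^{1/2}+\frac{\sigma^2D^2}{m\epsilon^2}\bigg)
\end{equation}
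for every batch size $m$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). In particular, $\tilde O(\epsilon^{-2/3})$ iterations with batches of size $O(\epsilon^{-4/3})$ suffice. The axioms for a smoothing function in \cite{WZ1} cannot by themselves give any order better than $1/\epsilon$ (Remark~\ref{rem:axioms}).

The improvement comes from a further property of log-sum-exp, which survives nesting and expectation. The large part of the Hessian has the form $U(x)^*U(x)$, and the squared Frobenius distance between $U(x)$ and $U(y)$ is controlled by the Bregman divergence of the objective. Our accelerated outer loop keeps the sum of these divergences small on all dyadic time scales. The factor $U$ cannot be observed. However, all Hessians met during a run are compressions of one fixed Gram matrix of small trace, and we learn that matrix from noisy gradient differences.

Several ingredients come from earlier work. Coupling each step to earlier iterates at dyadic lags is the idea of the prox multi-point method \cite{KOS2}, and charging failed steps to improvements of a model is central to \cite{KOS1,KOS2}. We use the proximal extragradient framework \cite{SS,MS}, which was combined with learned Hessian approximations in \cite{JM}. We also use regularization proportional to the gradient norm \cite{Doikov}, the trace and determinant potential of quasi-Newton theory \cite{BN}, and standard robust estimators \cite{NY,Nazin}. The new ingredients are Proposition~\ref{prop:reg}, the Gram matrix argument of Lemma~\ref{lem:tree}, and a primal scheme that combines them at the noise level permitted by $\tilde O(\epsilon^{-2})$ samples.

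Section~2 establishes the property of the smoothing function. Section~3 presents and analyzes the MSQN method. Section~4 proves the lower bounds, and Section~5 gives applications.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, and $\|s\|_B^2=\ip{s}{Bs}$. The normal cone of $X$ at $x$ is $N_X(x)$, and $\Pi_X$ is the projection onto $X$. For a differentiable convex function $g$ we put
\[
V_g(x,y)=g(x)-g(y)-\ip{\nabla g(y)}{x-y}.
\]
The letter $C$ denotes absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of the parameters, including $q$ but never $n$.

\section{Preliminaries}

We first specify the nonsmooth components. All families of functions are assumed jointly measurable and integrable.

\begin{definition}\label{def:class}
Fix $G>0$, $L\ge0$ and $q\ge2$. A function has \emph{depth $0$} if it is convex on $\R^n$ and its gradient is $L$-Lipschitz and has norm at most $G$ on $X$. Such a function is its own smoothing function. A function $h$ has \emph{depth $d\ge1$} if it has the form in \eqref{prob} and every $c_j(\cdot,\xi)$ has depth $d-1$. Its smoothing function is
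\[
\tilde h_\mu(x)=E\Big[\mu\ln\sum_{j=1}^q\exp\big(\tilde c_{j,\mu}(x,\xi)/\mu\big)\Big].
\]
\end{definition}

An expectation may be trivial and pieces may be repeated, so maxima and expectations can occur in any order. By induction, $\tilde h_\mu$ is convex, $\|\nabla\tilde h_\mu\|\le G$ on $X$, and
\begin{equation}\label{bias}
0\le\tilde h_\mu-h\le d\mu\ln q .
\end{equation}

\begin{definition}\label{def:reg}
A differentiable convex function $g$ on $\R^n$ is \emph{$(\tau,M,\ell)$-regular} if there are linear maps $U(x)$, $x\in X$, from $\R^n$ into a common Hilbert space such that, with $Q(x)=U(x)^*U(x)$, the following hold for all $x,y\in X$:
\begin{itemize}
\item[(i)] $\|U(x)\|_F^2\le\tau$;
\item[(ii)] $\|U(x)-U(y)\|_F^2\le M^2V_g(x,y)$;
\item[(iii)] $\|\nabla g(x+s)-\nabla g(x)-Q(x)s\|\le M\ip{s}{Q(x)s}+\ell\|s\|$ whenever $M\|s\|\le1$.
\end{itemize}
\end{definition}

The maps $U(x)$ are used only in the analysis.

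\begin{proposition}\label{prop:reg}
If $h$ has depth $d\ge1$, then $\tilde\psi_\mu$ is $(\tau_d,M_d,3L)$-regular, where
\[
\tau_d=\frac{dG^2}{\mu},\qquad M_d^2=\frac{9d^2G^2}{\mu^2}+\frac{4dL}{\mu}.
\]
\end{proposition}

\begin{proof}
Adding $f$ increases the Bregman divergence and adds at most $L\|s\|$ to the left side of (iii). It therefore suffices to show that $\tilde h_\mu$ is $(\tau_d,M_d,2L)$-regular.

\emph{Properties (i) and (ii).} We prove them by induction on $d$, together with
\begin{equation}\label{coco}
\|\nabla\tilde h_\mu(x)-\nabla\tilde h_\mu(y)\|^2\le2(L+\tau_d)V_{\tilde h_\mu}(x,y),\qquad x,y\in X.
\end{equation}
For $d=0$ take $U=0$; then \eqref{coco} is the standard inequality for smooth convex functions. All three properties pass to an expectation, if we let $U(x)s$ be the square integrable function $\xi\mapsto U_\xi(x)s$.

It remains to consider $\phi=\mu\ln\sum_j e^{\phi_j/\mu}$, where the $\phi_j$ are smoothing functions of depth $d-1$ with maps $U_j$. Put $p_j=e^{(\phi_j(x)-\phi(x))/\mu}$ and $a_j=\nabla\phi_j(x)$, and let $p_j',a_j'$ be the same quantities at $y$. Then $\nabla\phi(x)=\sum_jp_ja_j$, and substitution gives
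\begin{equation}\label{split}
V_\phi(x,y)=\mu\mathcal K+\bar V,\qquad \mathcal K=\sum_jp_j'\ln\frac{p_j'}{p_j},\qquad \bar V=\sum_jp_j'V_{\phi_j}(x,y).
\end{equation}
Pinsker's inequality and the induction hypothesis give
\[
\|\nabla\phi(x)-\nabla\phi(y)\|\le G\sqrt{2\mathcal K}+\sqrt{2(L+\tau_{d-1})\bar V}.
\]
Hence \eqref{coco} follows from \eqref{split} and the Cauchy--Schwarz inequality.

Define $U=(U^{(1)},U^{(2)})$ by
\[
U^{(1)}(x)s=\Big(\sqrt{\tfrac{p_ip_j}{2\mu}}\,\ip{a_i-a_j}{s}\Big)_{i,j},\qquad U^{(2)}(x)s=\big(\sqrt{p_j}\,U_j(x)s\big)_j .
\]
Then $Q=\mu^{-1}\mathrm{Cov}_p(a)+\sum_jp_jQ_j$. Its trace is at most $G^2/\mu+\tau_{d-1}$, which proves (i).

Recall that $\sum_j(\sqrt{p_j}-\sqrt{p_j'})^2\le\mathcal K$. For the product distributions the same inequality has $2\mathcal K$ on the right. Changing first the weights and then the remaining factors, we obtain
\begin{align*}
\|U^{(1)}(x)-U^{(1)}(y)\|_F^2&\le\frac{8G^2}{\mu}\mathcal K+\frac2\mu\sum_jp_j'\|a_j-a_j'\|^2\le\Big(\frac{8G^2}{\mu^2}+\frac{4(L+\tau_{d-1})}{\mu}\Big)V_\phi(x,y),\\
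\|U^{(2)}(x)-U^{(2)}(y)\|_F^2&\le\Big(\sqrt{\tau_{d-1}\mathcal K}+M_{d-1}\sqrt{\bar V}\Big)^2\le\Big(\frac{\tau_{d-1}}{\mu}+M_{d-1}^2\Big)V_\phi(x,y).
\end{align*}
The two coefficients sum to $M_{d-1}^2+(5d+3)G^2/\mu^2+4L/\mu\le M_d^2$. This proves (ii).

\emph{Property (iii) for affine pieces.} Suppose that all functions of depth $0$ are affine. Then $\tilde h_\mu$ is smooth, and the recursion for $Q$ shows that $Q=\nabla^2\tilde h_\mu$. The bounds on the gradient and the trace hold on all of $\R^n$. We claim that, for unit vectors $v$,
\begin{equation}\label{qsc}
|\nabla^3\tilde h_\mu(x)[s,s,v]|\le\frac{3dG}{\mu}\ip{s}{Q(x)s}.
\end{equation}
This is trivial for $d=0$ and passes to expectations. For $\phi$ as above, write $\ip{s}{Qs}=A_1+A_2$, where $A_1=\mu^{-1}\mathrm{Var}_p\ip{a}{s}$ and $A_2=\sum_jp_j\ip{s}{Q_js}$. The derivative of $p_j$ along $v$ has absolute value at most $2Gp_j/\mu$. The derivative of $\ip{a_j}{s}$ is $\ip{v}{Q_js}$, whose square is at most $\tau_{d-1}\ip{s}{Q_js}$. So the derivative of $A_1+A_2$ has absolute value at most
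\[
\frac G\mu\Big(2(A_1+A_2)+2\sqrt{(d-1)A_1A_2}+3(d-1)A_2\Big).
\]
The inequality $2\sqrt{(d-1)A_1A_2}\le(d-1)A_1+A_2$ now gives \eqref{qsc}.

If $M_d\|s\|\le1$, then \eqref{qsc} implies $\ip{s}{Q(x+ts)s}\le e^t\ip{s}{Q(x)s}$ for $t\ge0$. Taylor's formula and $\int_0^1(1-t)e^t\,dt<1$ give (iii) with $\ell=0$.

\emph{Property (iii) in general.} Replace every function of depth $0$ by its linearization at $x$. This changes neither $\nabla\tilde h_\mu(x)$ nor $Q(x)$. At $x+s$, the value of every subexpression changes by at most $L\|s\|^2/2$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, so every weight vector changes by at most $L\|s\|^2/(2\mu)$ in $\ell_1$. The linearized subexpressions have gradients of norm at most $G$. By induction, $\nabla\tilde h_\mu(x+s)$ changes by at most
\[
L\|s\|+\frac{dGL\|s\|^2}{2\mu}\le2L\|s\|.\qedhere
\]
\end{proof}

\section{Multiscale smoothing quasi-Newton (MSQN) method}

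In this section $g$ is a $(\tau,M,\ell)$-regular function with $\|\nabla g\|\le\bar G$ on $X$. We write $V=V_g$, let $x^*$ minimize $g$ on $X$, and put $g^*=g(x^*)$. The $\mathcal{SFO}$ for $g$ will be called only within distance $1/M$ of $X$.

The method runs in stages, and each stage halves an upper bound $\Delta$ on the error. Given an integer $K\ge2$ and a number $\iota\ge1$, a stage uses the parameters
\begin{gather*}
\delta=10^{-4},\qquad T=2^{K-1},\qquad r=\frac{D}{T^{3/2}},\qquad W=\frac{T}{8K},\qquad\gamma=\frac{4D^2}{T\Delta},\\
\lambda=\frac{W}{4\gamma}=\frac{T^2\Delta}{128KD^2},\qquad\nu=\frac{\delta\lambda r}{\iota},\qquad\Theta=\frac{T\Delta}{64D\iota}.
\end{gather*}
We assume that $T$ is so large that
\begin{equation}\label{cond}
Mr\le\delta,\qquad\ell\le\delta\lambda,\qquad\tau D^2\le T^3\Delta,\qquad36\sigma^2\le m\nu^2 .
\end{equation}

An \emph{estimate} $\hat g(x)$ of $\nabla g(x)$ is formed from $\lceil8\iota\rceil$ mini-batch averages at $x$. We select one that lies within $2\nu/3$ of more than half of them, or an arbitrary one if none does. The estimate is \emph{accurate} if $\|\hat g(x)-\nabla g(x)\|\le\nu$.

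\begin{lemma}\label{lem:est}
Conditionally on the past, an estimate is accurate with probability at least $1-e^{-\iota}$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, each average is within $\nu/3$ of $\nabla g(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\iota}$. In that case each of these averages can be selected, and any selected average is within $2\nu/3$ of one of them.
\end{proof}

Until Theorem~\ref{thm:reg} we analyze the \emph{idealized run}, in which every inaccurate estimate is replaced by the exact gradient.

\subsection{Curvature approximation on a tree}

A stage grows a rooted tree. Each node $\alpha$ has a weight $\omega_\alpha>0$ and, unless it is the root, a parent $\pi(\alpha)$. Let $\Lambda_\alpha$ be the sum of the weights on the path from the root to $\alpha$, both ends included.

The method stores a positive definite matrix $\Sigma$ with one $n\times n$ block for each pair of nodes. Creating $\alpha$ appends the diagonal block $\omega_\alpha I$ and zero off-diagonal blocks. For $s\in\R^n$, let $E_\alpha s$ be the block vector equal to $s$ on the path to $\alpha$ and to zero elsewhere. The preconditioner at $\alpha$ is
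\[
B_\alpha=E_\alpha^T\Sigma E_\alpha .
\]
A \emph{correction at $\alpha$ along $s\ne0$} is the update
\[
\Sigma\leftarrow\Sigma+\varrho\,\frac{\Sigma uu^T\Sigma}{\ip{u}{\Sigma u}},\qquad u=E_\alpha s,
\]
with $\varrho=1$ (\emph{upward}) or $\varrho=-1/2$ (\emph{downward}). It preserves positive definiteness.

For the analysis, assign to each node a linear map $U_\alpha$ from $\R^n$ into a common Hilbert space, and put $P_\alpha=U_\alpha^*U_\alpha+\Lambda_\alpha I$. An upward correction is \emph{valid} if $\|s\|_{P_\alpha}^2\ge2\|s\|_{B_\alpha}^2$. A downward correction is \emph{valid} if $\|s\|_{P_\alpha}^2\le\frac12\|s\|_{B_\alpha}^2$.

\begin{lemma}\label{lem:tree}
Suppose that the tree is finite and that all corrections are valid for some assignment $(U_\alpha)$. Then their number is at most
\[
6\sum_\alpha\frac{\|U_\alpha-U_{\pi(\alpha)}\|_F^2}{\omega_\alpha},
\]
where $U_{\pi(\alpha)}=0$ for the root.
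\end{lemma}

\begin{proof}
A correction does not affect the blocks of nodes created later. We may therefore suppose that all nodes exist from the start, with $\Sigma_0=\mathrm{diag}(\omega_\alpha I)$.

Let $\Gamma\succeq0$ have the blocks $(U_\alpha-U_{\pi(\alpha)})^*(U_\beta-U_{\pi(\beta)})$, and put $\Sigma_*=\Sigma_0+\Gamma$. Telescoping along the path gives $E_\alpha^T\Sigma_*E_\alpha=P_\alpha$ for every $\alpha$. The potential
\[
\tr(\Sigma^{-1}\Sigma_*-I)-\ln\det(\Sigma^{-1}\Sigma_*)
\]
is nonnegative. Initially it is at most $\tr(\Sigma_0^{-1}\Gamma)$, which is the sum in the statement.

A correction multiplies $\det\Sigma$ by $1+\varrho$ and subtracts $\frac{\varrho}{1+\varrho}uu^T/\ip{u}{\Sigma u}$ from $\Sigma^{-1}$. Thus the potential changes by
\[
\ln(1+\varrho)-\frac{\varrho}{1+\varrho}\,\frac{\|s\|_{P_\alpha}^2}{\|s\|_{B_\alpha}^2}.
\]
For a valid correction this is at most $\max\{\ln2-1,\frac12-\ln2\}<-\frac16$.
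\end{proof}

The lemma is deterministic, so the assignment may depend on the whole run.

\subsection{The Newton subproblem}

The next routine approximately minimizes a quadratic model over $X$. Each attempt either converges linearly or finds a valid correction.

\begin{algo}[$\mathrm{Newton}(\alpha,w,c)$]\label{alg:newton}
Write $\Lambda=\Lambda_\alpha$. Every correction is made at $\alpha$ and is followed by a new attempt from step~1.
\begin{enumerate}
\item Set $B=B_\alpha$. If $B$ has an eigenvalue below $\Lambda/2$, correct upward along its eigenvector. If it has one above $2(\tau+\Lambda)$, correct downward along its eigenvector. Otherwise set $u_0=w$, $c_0=c$ and $i=0$.
\item Compute
\[
u_{i+1}=\arg\min_{u\in X}\{\ip{c_i}{u}+32\|u-u_i\|_B^2\},\qquad s_i=u_{i+1}-u_i .
\]
If $\|s_i\|\le\delta\Lambda r/(\tau+\Lambda)$, return $u=u_{i+1}$ and $\eta=-c_i-64Bs_i$.
\item Set $s=s_i/\|s_i\|_B$ and
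\[
p=\frac{\hat g(w+\sqrt\Lambda\,rs)-\hat g(w)}{\sqrt\Lambda\,r}+\Lambda s .
\]
\item If $\ip{s}{p}<1/4$, correct downward along $s$. Else if $\ip{s}{p}>3$, correct upward along $s$. Else if $\|p\|_{B^{-1}}>4$, correct upward along $B^{-1}p$. Otherwise set $c_{i+1}=c_i+\|s_i\|_B\,p$, increase $i$, and go to step~2.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:newton}
Let $w\in X$, $\Lambda\ge\lambda$, $U_\alpha=U(w)$ and $P=Q(w)+\Lambda I$. Suppose that $\|c+\eta_0\|\le2\Lambda r$ for some $\eta_0\in N_X(w)$. Then every correction is valid, and each attempt uses at most $C\ln(2+\tau/\lambda)$ estimates. The output satisfies $\eta\in N_X(u)$ and
\begin{equation}\label{newt}
\|c+P(u-w)+\eta\|\le384\delta\Lambda r,\qquad\|u-w\|\le3r,\qquad\|u-w\|_P^2\le9\Lambda r^2 .
\end{equation}
\end{lemma}

\begin{proof}
Corrections in step~1 are valid because $\Lambda I\preceq P\preceq(\tau+\Lambda)I$. In step~3 we have $\|s\|_B=1$, and hence $\|s\|\le\sqrt{2/\Lambda}$. Put $a=\|s\|_P^2$. Definition~\ref{def:reg}(iii) and \eqref{cond} give
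\begin{equation}\label{probe}
\|p-Ps\|\le Mr\sqrt\Lambda\,a+\ell\|s\|+\frac{2\nu}{\sqrt\Lambda\,r}\le\delta\sqrt\Lambda\,(a+4).
\end{equation}
Therefore $|\ip{s}{p}-a|\le\|p-Ps\|_{B^{-1}}\le2\delta(a+4)$.

It follows that $\ip{s}{p}<1/4$ implies $a\le1/2$, and that $\ip{s}{p}>3$ implies $a\ge2$. So the first two corrections in step~4 are valid. If neither is made, then $a\le4$. If the third is made, then $s'=B^{-1}p/\|p\|_{B^{-1}}$ satisfies $\|s'\|_B=1$ and
\[
2\|s'\|_P\ge\ip{s'}{Ps}>4-16\delta>3 .
\]
Thus this correction is valid too.

The point $u_{i+1}$ is the projection of $u_i-B^{-1}c_i/64$ onto $X$ in the norm $\|\cdot\|_B$, and this projection is nonexpansive. When no correction is made,
\[
\frac{\|s_{i+1}\|_B^2}{\|s_i\|_B^2}\le\Big\|s-\frac{B^{-1}p}{64}\Big\|_B^2\le1-\frac1{128}+\frac1{256}\le\Big(1-\frac1{512}\Big)^2 .
\]
Also, $w$ is the projection of $w+B^{-1}\eta_0/64$, so $\|s_0\|_B\le\|c+\eta_0\|_{B^{-1}}/64\le\sqrt\Lambda\,r/16$. These two bounds give the stated length of an attempt, and $\sum_i\|s_i\|_B\le32\sqrt\Lambda\,r$.

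By \eqref{probe} with $a\le4$, we have $\|c+P(u_i-w)-c_i\|\le256\delta\Lambda r$. On return, $\eta\in N_X(u)$ by optimality, and
\[
e:=c+P(u-w)+\eta=[c+P(u_i-w)-c_i]+(P-64B)s_i .
\]
Since $\|P-64B\|\le128(\tau+\Lambda)$, the first bound in \eqref{newt} follows. Finally, monotonicity of $N_X$ gives
\[
\Lambda\|u-w\|^2\le\|u-w\|_P^2\le\ip{e-c-\eta_0}{u-w}\le3\Lambda r\|u-w\|,
\]
which proves the other two bounds.
\end{proof}

Each call will use a new node, and corrections occur only within these calls. Lemmas~\ref{lem:tree} and~\ref{lem:newton} then show that each call terminates.

\subsection{The proximal subproblem}

Let $t$ be a node with $\Lambda_t\le\lambda$, let $y\in X$, and let $\lambda_t\ge\lambda$. The next routine approximately minimizes
\[
\Phi(x)=g(x)+\frac{\lambda_t}{2}\|x-y\|^2
\]
over $X$.

\begin{algo}[$\mathrm{Prox}(t,y,\lambda_t)$]\label{alg:prox}
Set $w_0=v_0=y$, $\eta_0=0$, $b_0=\hat g(y)$ and $\theta_0=\|b_0\|/r$. For $j=0,1,\dots$:
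\begin{enumerate}
\item If $\theta_j\le\lambda_t$, return $(w_j,\eta_j)$.
\item Create a child $\alpha$ of $t$ with weight $\omega_\alpha=\theta_j+\lambda_t-\Lambda_t\ge\theta_j$, and compute
\[
(w_{j+1},\eta_{j+1})=\mathrm{Newton}\big(\alpha,\,w_j,\,b_j-\eta_j+\theta_j(w_j-v_j)\big).
\]
\item Set $b_{j+1}=\hat g(w_{j+1})+\lambda_t(w_{j+1}-y)+\eta_{j+1}$ and
\[
v_{j+1}=v_j-b_{j+1}/\theta_j,\qquad\theta_{j+1}=\max\{\theta_j/2,\ \|b_{j+1}\|/r\}.
\]
\end{enumerate}
\end{algo}

Put $\mathcal L_0=\ln(2+\bar GD/\Delta)$.

\begin{lemma}\label{lem:prox}
Algorithm~\ref{alg:prox} stops after a finite number $J$ of Newton calls. Its output satisfies $x\in X$, $\eta\in N_X(x)$ and $\|\nabla\Phi(x)+\eta\|\le2\lambda_tr$. Moreover,
\begin{equation}\label{proxcost}
J+\sum_{j<J}\frac{\|U(w_j)-U(x)\|_F^2}{\theta_j}\le C\Big(\frac{\|x-y\|^2}{r^2}+\mathcal L_0\Big).
\end{equation}
\end{lemma}

\begin{proof}
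By construction $\|b_j\|\le\theta_jr$. We show by induction that $\|w_j-v_j\|\le r/4$. If this holds for $j$ and step~2 is executed, then Lemma~\ref{lem:newton} applies with the normal vector $\eta_j$ and $\Lambda=\theta_j+\lambda_t\le2\theta_j$. Let $c$ be the vector passed to Newton, and let $s=w_{j+1}-w_j$. Then
\[
\theta_j(w_{j+1}-v_{j+1})=[c+Ps+\eta_{j+1}]+[\hat g(w_{j+1})-\hat g(w_j)-Q(w_j)s].
\]
By \eqref{newt} and Definition~\ref{def:reg}(iii), the right side has norm at most $(384+9+3+2)\delta\Lambda r\le\theta_jr/4$. This completes the induction.

Let $\hat x$ minimize $\Phi$ on $X$, and put $R=\|y-\hat x\|$. For $w\in X$ and $\eta\in N_X(w)$, convexity and the optimality of $\hat x$ give
\begin{equation}\label{mono}
\ip{\nabla\Phi(w)+\eta}{w-\hat x}\ge V(w,\hat x)+\lambda_t\|w-\hat x\|^2 .
\end{equation}
Since the estimates are accurate, it follows that
\begin{equation}\label{mono2}
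\ip{b_j}{w_j-\hat x}\ge V(w_j,\hat x)-\frac{\nu^2}{4\lambda_t}.
\end{equation}
Put $\rho=\|b_{j+1}\|/(\theta_jr)$, so that $\theta_{j+1}/\theta_j=\max\{\frac12,\rho\}$. Expanding the squares gives
\begin{align*}
\|v_j-\hat x\|^2-\|v_{j+1}-\hat x\|^2
&\ge\frac2{\theta_j}\ip{b_{j+1}}{w_{j+1}-\hat x}+r^2\Big(\rho^2-\frac\rho2\Big)\\
&\ge\frac2{\theta_j}V(w_{j+1},\hat x)+r^2\Big(\frac14+\frac32\ln\frac{\theta_{j+1}}{\theta_j}\Big).
\end{align*}
The second line uses \eqref{mono2}, the bound $\nu^2/(2\lambda_t\theta_j)\le r^2/4$, and
\[
\rho^2-\rho/2\ge\tfrac12+\tfrac32\ln\max\{\tfrac12,\rho\}.
\]
For $\rho\ge\frac12$ the last inequality follows from $\ln\rho\le\rho-1$. For $\rho<\frac12$ its left side is at least $-\frac1{16}$, which suffices.

If $J\ge1$ calls have been made, then $\theta_J>\lambda_t/2$. Also $\theta_0/\lambda_t\le1+\bar G/(\lambda r)\le1+C\bar GD/\Delta$. Summing over $j$, we get
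\begin{equation}\label{hpe}
\frac J4+\frac2{r^2}\sum_{j<J}\frac{V(w_{j+1},\hat x)}{\theta_j}\le\frac{R^2}{r^2}+C\mathcal L_0 .
\end{equation}
Hence the routine stops, and then $\|\nabla\Phi(x)+\eta\|\le\lambda_tr+\nu\le2\lambda_tr$. By \eqref{mono}, $\|x-\hat x\|\le2r$ and $V(x,\hat x)\le\lambda_tr^2$. In particular $R\le\|x-y\|+2r$.

For $j<J$, comparing both maps with $U(\hat x)$ and using Definition~\ref{def:reg}(ii) gives
\[
\frac{\|U(w_j)-U(x)\|_F^2}{\theta_j}\le\frac{2V(w_j,\hat x)}{r^2\theta_j}+2 .
\]
For $j=0$, \eqref{mono2} gives $V(w_0,\hat x)/\theta_0\le rR+r^2$. For $j\ge1$ we use $\theta_j\ge\theta_{j-1}/2$ and \eqref{hpe}. This proves \eqref{proxcost}.
\end{proof}

\subsection{The accelerated outer loop and its complexity}

\begin{algo}[One stage of the MSQN method]\label{alg:stage}
Given $x_0\in X$ and $\Delta$, set $z_0=x_0$ and start a new tree with a root $0$ of weight $\lambda/K$. For $t=1,\dots,T$:
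\begin{enumerate}
\item Let $2^{k_t-1}$ be the largest power of two dividing $t$. Create the node $t$ with weight $\lambda/K$ and parent $\pi(t)=t-2^{k_t-1}$.
\item Compute $(x_t,\eta_t)=\mathrm{Prox}(t,y_t,\lambda_t)$, where
\[
y_t=\frac{z_{t-1}+W\sum_{l=0}^{k_t-1}x_{t-2^l}}{1+Wk_t},\qquad\lambda_t=\frac{1+Wk_t}{4\gamma}.
\]
\item Draw a new mini-batch average $\bar g_t$ at $x_t$. If it is farther than $\Theta$ from the estimate $\hat g(x_t)$ last computed by Prox, replace it by $\hat g(x_t)$.
\item Set $z_t=\Pi_X(z_{t-1}-\gamma(\bar g_t+\eta_t))$.
\end{enumerate}
Output $\bar x=\frac1T\sum_{t=1}^Tx_t$.
\end{algo}

Passing from $t$ to $\pi(t)$ removes one nonzero binary digit, so the path to $t$ has at most $K$ nodes. Hence $\Lambda_t\le\lambda\le\lambda_t\le T/(4\gamma)$. Since also $y_t\in X$, Lemma~\ref{lem:prox} applies.

\begin{proposition}\label{prop:stage}
Suppose that \eqref{cond} holds and $g(x_0)-g^*\le\Delta$. With probability at least $1-e^{-\iota}$, the idealized stage satisfies $g(\bar x)-g^*\le\Delta/2$ and uses at most $CTK(K^3+\mathcal L_0)$ estimates.
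\end{proposition}

\begin{proof}
\emph{Step 1: the basic inequality.} Put
\begin{gather*}
g_t=\nabla g(x_t)+\eta_t,\qquad e_t=g_t+\lambda_t(x_t-y_t),\\
\zeta_t=\bar g_t-\nabla g(x_t),\qquad Y_t=\gamma\|\zeta_t\|^2-\ip{\zeta_t}{z_{t-1}-x^*}.
\end{gather*}
For $x\in X$ we have $g(x_t)-g(x)+V(x,x_t)\le\ip{g_t}{x_t-x}$. Apply this to each $x_{t-2^l}$ with weight $W$, and to $x^*$ with weight one. We obtain
\begin{align*}
g(x_t)-g^*&+W\sum_{l<k_t}\big[g(x_t)-g(x_{t-2^l})+V(x_{t-2^l},x_t)\big]\\
&\le(1+Wk_t)\ip{g_t}{x_t-y_t}+\ip{g_t}{z_{t-1}-x^*}.
\end{align*}
The first term on the right equals $4\gamma\ip{g_t}{e_t-g_t}\le2\gamma\|e_t\|^2-2\gamma\|g_t\|^2$. By nonexpansiveness of $\Pi_X$, the second is at most
\[
\frac{\|z_{t-1}-x^*\|^2-\|z_t-x^*\|^2}{2\gamma}+\gamma\|g_t\|^2+Y_t .
\]
Now sum over $t$. For each $l<K$, the differences $g(x_t)-g(x_{t-2^l})$ over the multiples $t$ of $2^l$ telescope to $g(x_T)-g(x_0)\ge-\Delta$. Lemma~\ref{lem:prox} gives $2\gamma\sum_t\|e_t\|^2\le T^3r^2/(2\gamma)=D^2/(2\gamma)$. Since $WK\Delta=D^2/(2\gamma)=T\Delta/8$, we arrive at
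\begin{equation}\label{energy}
\sum_t[g(x_t)-g^*]+W\sum_tV(x_{\pi(t)},x_t)+\gamma\sum_t\|g_t\|^2\le\frac{3T\Delta}8+\sum_tY_t .
\end{equation}

\emph{Step 2: the noise.} Condition on everything before the draw in step~3 of the algorithm. Let $Z$ be the error of the new average before any replacement. Then $EZ=0$ and $E\|Z\|^2\le\nu^2$. Since $\nu\le\Theta/2$, a replacement occurs only if $\|Z\|>\Theta/2$. Hence
\[
\|\zeta_t\|\le\min\{\|Z\|,2\Theta\},\qquad\|E\zeta_t\|\le2E\big[\|Z\|\mathbf 1_{\{\|Z\|>\Theta/2\}}\big]\le\frac{4\nu^2}{\Theta}.
\]
Using $2\gamma\Theta\le D$, we get
\[
|Y_t|\le2D\|\zeta_t\|\le4D\Theta,\qquad EY_t\le5D\nu^2/\Theta,\qquad EY_t^2\le4D^2\nu^2 .
\]
Apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to $Y_t/(4D\Theta)$. Successive conditioning and Markov's inequality show that, with probability at least $1-e^{-\iota}$,
\[
\sum_tY_t\le\frac{6TD\nu^2}{\Theta}+4D\Theta\iota\le\frac{T\Delta}8 .
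\]
On this event, \eqref{energy} and convexity give $g(\bar x)-g^*\le\Delta/2$, as well as
\begin{equation}\label{budget}
\sum_tV(x_{\pi(t)},x_t)\le4K\Delta,\qquad\sum_t\frac{\|g_t\|^2}{\lambda^2}\le\frac{32D^2}{W^2}=2048K^2Tr^2 .
\end{equation}

\emph{Step 3: the number of estimates.} Assign $U(x_t)$ to the node $t$, and $U(w_j)$ to the child created in step $j$ of a Prox call. All corrections are then valid by Lemma~\ref{lem:newton}.

We have $\|x_t-y_t\|\le\|g_t\|/\lambda+2r$. By \eqref{proxcost} and \eqref{budget}, the number of Newton calls is at most $CT(K^2+\mathcal L_0)$. The same bound holds for the contribution of their nodes to the sum in Lemma~\ref{lem:tree}. By Definition~\ref{def:reg}(i), (ii) and by \eqref{cond} and \eqref{budget}, the nodes $0,\dots,T$ contribute at most
\[
\frac K\lambda\big(\tau+4KM^2\Delta\big)\le128K^2T+512K^3T .
\]
The number of Newton attempts equals the number of calls plus the number of corrections, so it is at most $CT(K^3+\mathcal L_0)$. Each attempt uses at most $CK$ estimates, because $\tau/\lambda\le128KT$. Prox itself uses one estimate at its start and one per Newton call.
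\end{proof}

The full MSQN method starts at any point of $X$. It runs Algorithm~\ref{alg:stage} for $\Delta=\bar GD,\bar GD/2,\dots$ as long as $\Delta>\epsilon$, and each stage starts at the previous output. If the number of estimates is about to exceed a limit $N_0$, it stops and returns the initial point.

\begin{theorem}\label{thm:reg}
Let $\epsilon>0$, $p_0\in(0,1)$ and $m\ge1$. Put
\[
T_0=1+(MD)^{2/3}+\Big(\frac{\tau D^2}{\epsilon}\Big)^{1/3}+\Big(\frac{\ell D^2}{\epsilon}\Big)^{1/2}+\frac{\sigma^2D^2}{m\epsilon^2},\qquad
\mathcal L=\ln\Big(e+T_0+\frac{\bar GD}{\epsilon}+\frac1{p_0}\Big).
\]
For suitable $K,\iota,N_0$, the MSQN method makes at most $CT_0\mathcal L^{10}$ iterations. Its output $y\in X$ satisfies $g(y)-g^*\le\epsilon$ with probability at least $1-p_0$.
\end{theorem}

\begin{proof}
We may assume $\bar GD>\epsilon$. There are $S\le C\mathcal L$ stages. Let $T=2^{K-1}$ lie in $[C_1T_0\mathcal L^4,2C_1T_0\mathcal L^4)$, where $C_1\ge3$ is a constant. Let $N_0$ be the sum of the bounds of Proposition~\ref{prop:stage} over the stages, and put $\iota=1+\ln((N_0+S)/p_0)$.

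Both $K$ and $\iota$ are at most $C\mathcal L\ln C_1$. Condition \eqref{cond} holds for every $\Delta\ge\epsilon$ once $T\ge CK^2\iota^2T_0$. It therefore holds if $C_1$ is a sufficiently large absolute constant.

With probability at least $1-Se^{-\iota}$, the idealized run reaches accuracy $\epsilon$ within $N_0$ estimates. By Lemma~\ref{lem:est}, the actual run agrees with it during the first $N_0$ estimates, except with probability $N_0e^{-\iota}$. The total failure probability is at most $p_0$.

In every case the number of iterations is at most $(\lceil8\iota\rceil+1)N_0\le CT_0\mathcal L^{10}$. Step~1 of Algorithm~\ref{alg:newton}, which makes no queries, cannot cycle even after an inaccurate estimate. Indeed, its corrections are valid for the assignment $U_\alpha\equiv0$, so each lowers the corresponding potential by at least $1/6$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
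Let $h$ have depth $d\ge1$, let Assumption~\ref{ass} hold, and put $\varkappa=d^2\ln q$. For every $\epsilon>0$ and every batch size $m$, the MSQN method applied to $\tilde\psi_\mu$ with $\mu=\epsilon/(4d\ln q)$ finds $y\in X$ with $E[\psi(y)-\psi^*]\le\epsilon$ in
\[
\tilde O\Big(N_1+\frac{\sigma^2D^2}{m\epsilon^2}\Big)\ \text{iterations},\qquad
N_1=1+\Big(\frac{\varkappa GD}{\epsilon}\Big)^{2/3}+\Big(\frac{\varkappa LD^2}{\epsilon}\Big)^{1/2}.
\]
With $m=1+\lfloor\sigma^2D^2/(N_1\epsilon^2)\rfloor$, it uses $\tilde O(N_1)$ iterations and $\tilde O(N_1+\sigma^2D^2/\epsilon^2)$ calls to the $\mathcal{SFO}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reg} with accuracy $\epsilon/2$, $\bar G=G+G_0$ and $p_0=\min\{\frac12,\epsilon/(4\bar GD)\}$. Proposition~\ref{prop:reg} gives $\ell=3L$ and
\[
(MD)^2\le C\Big(\frac{\varkappa GD}{\epsilon}\Big)^2+C\,\frac{\varkappa LD^2}{\epsilon},\qquad\frac{\tau D^2}{\epsilon}\le C\Big(\frac{\varkappa GD}{\epsilon}\Big)^2 .
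\]
Thus $T_0\le C(N_1+\sigma^2D^2/(m\epsilon^2))$. On success, \eqref{bias} gives $\psi(y)-\psi^*\le3\epsilon/4$. On failure the error is at most $\bar GD$, which adds at most $\epsilon/4$ to the expectation.
\end{proof}

\begin{corollary}\label{cor:strong}
If in addition $\psi$ is $\beta$-strongly convex on $X$, then expected error $\epsilon$ is attained in
\[
\tilde O\Big(1+\Big(\frac{\varkappa^2G^2}{\beta\epsilon}\Big)^{1/3}+\Big(\frac{\varkappa L}{\beta}\Big)^{1/2}+\frac{\sigma^2}{m\beta\epsilon}\Big)\ \text{iterations}.
\]
\end{corollary}

\begin{proof}
A point with error at most $\Delta$ is within $\sqrt{2\Delta/\beta}$ of the solution. Intersect $X$ with the ball of that radius about the point, and run the method of Theorem~\ref{thm:main} with target $\Delta/2$. Repeat from $\Delta=\bar GD$ until $\Delta\le\epsilon/2$, choosing failure probabilities that sum to at most $\epsilon/(2\bar GD)$.
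\end{proof}

\begin{remark}
These bounds count iterations and samples. An iteration costs more arithmetic than one of \cite{WZ1}, since it involves dense linear algebra and a projection onto $X$ in the norm $\|\cdot\|_B$. Only the blocks of $\Sigma$ on the current path are ever used again, so a matrix of order $(K+1)n$ suffices. We have not optimized the constants or the logarithmic factors.
\end{remark}

\section{Lower complexity bounds}

In this section a method may be randomized, may query any $x\in\R^n$, and may choose a new $\mu$ in each iteration. We reduce the problem to solving a Gaussian linear system, as is done for regression in \cite{BHSW} and for matrix games in \cite{WF}. A change of measure by a power of the determinant gives the bound we need without logarithmic loss.

\begin{lemma}\label{lem:gauss}
Let $n=2k$ with $k\ge2$, and let $e_1$ be the first coordinate vector. Consider a randomized algorithm that computes at most $k-1$ products of the form $Av$ or $A^Tu$ with $A\in\R^{n\times n}$, and outputs $y$ with $\|y\|\le10$. There is a matrix $A$ with $\|A\|\le4\sqrt n$ and $\|A^{-1}e_1\|\le10$ for which
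\[
\Pr\Big(\|Ay-e_1\|>\frac1{300\sqrt n}\Big)\ge\frac45 .
\]
\end{lemma}

\begin{proof}
Let $A$ have independent standard normal entries. The distance $\rho$ from its first row to the span of the other rows has the law of $|N(0,1)|$ and is independent of those rows. We have $\|A^{-1}e_1\|=1/\rho$, and $\Pr(\|A\|>4\sqrt n)\le e^{-2n}$ by \cite{DS}. So both norm conditions hold with probability at least $9/10$. It suffices to show that the event
\[
\mathcal S=\{\|Ay-e_1\|\le1/(300\sqrt n)\}
\]
has probability at most $1/10$.

We enlarge the transcript, which includes the random seed. After each product $A^Tu$, reveal $A(A^Tu)$. At the end reveal $Ay$, and then further products until the span $\mathcal V$ of the right queries has dimension $k$. The transcript now determines $\mathcal S$, and the span $\mathcal U$ of the left queries satisfies $A^T\mathcal U\subset\mathcal V$.

Given the transcript, the block of $A$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard Gaussian. Indeed, after a rotation each query reveals at most one row or column of the remaining block; see \cite[Lemma~5.1]{WF}. The block from $\mathcal V^\perp$ to $\mathcal U$ is zero.

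The number $|\det A|$ is the volume factor of $A$ on $\mathcal V$ times the absolute determinant of the block from $\mathcal V^\perp$ to $(A\mathcal V)^\perp$. Given the transcript, the columns of that block are independent centered Gaussian vectors with a common known covariance. Hence
\[
|\det A|=Z\,|\det A'|,
\]
where $Z>0$ is determined by the transcript and $A'$ is a $k\times k$ standard Gaussian matrix independent of it.

The absolute determinant of a $j\times j$ standard Gaussian matrix is a product of independent chi variables $\chi_1,\dots,\chi_j$. So $EZ^\theta=\prod_{i=k+1}^{2k}E\chi_i^\theta$ for $|\theta|<1$. For $0<\theta<1$, Jensen's inequality with $E\chi_i^2=i$ and $E\chi_i^{-2}=1/(i-2)$ gives
\[
EZ^\theta\,EZ^{-\theta}\le\prod_{i=k+1}^{2k}\Big(\frac i{i-2}\Big)^{1/2}\le\sqrt6<3 .
\]
Let $\Pr_\theta$ have density proportional to $|\det A|^{-\theta}$ with respect to $\Pr$. Then $\Pr_\theta(\mathcal S)=E[\mathbf 1_{\mathcal S}Z^{-\theta}]/EZ^{-\theta}$. The Cauchy--Schwarz inequality gives $\Pr(\mathcal S)^2\le3\Pr_\theta(\mathcal S)$.

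Under $\Pr_\theta$, the distance $\rho$ has density proportional to $t^{-\theta}e^{-t^2/2}$, so it tends to zero in probability as $\theta\uparrow1$. The smallest singular value of $A$ is at most $\rho$. By rotational invariance, its left singular vector $w$ is uniform on the sphere, up to sign. On $\mathcal S$ we have $|w_1|\le1/(300\sqrt n)+10\rho$. The density of $w_1$ is at most $\sqrt{n/(2\pi)}$. Therefore $\limsup_{\theta\uparrow1}\Pr_\theta(\mathcal S)\le1/300$, and $\Pr(\mathcal S)\le1/10$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $G,L,\sigma,D>0$, and consider any method that makes $N\ge1$ iterations with batch size $m$. There are an instance of \eqref{prob} and an $\mathcal{SFO}$ satisfying Assumption~\ref{ass} such that
\[
E[\psi(y)-\psi^*]\ge c\Big(\frac{GD}{N^{3/2}}+\frac{LD^2}{N^2}+\frac{\sigma D}{\sqrt{Nm}}\Big).
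\]
The instance has $d=1$, $q=2$ and $G_0\le LD+\sigma$, and $X$ is a Euclidean ball of dimension at most $4N+2$.
\end{theorem}

\begin{proof}
It suffices to obtain each term separately. For the first two, rescaling lets us fix $D=20$, and $G=1$ or $L=1$ respectively. Let $n=4N+2$, $X=\{x:\|x\|\le10\}$ and
\[
\mathcal R(x)=\frac{Ax-e_1}{4\sqrt n}.
\]
Under the norm conditions of Lemma~\ref{lem:gauss}, $\mathcal R$ is $1$-Lipschitz and vanishes at a point of $X$.

For the first term, take $f=0$ and
\[
h(x)=E\max\{\ip{\xi}{\mathcal R(x)},-\ip{\xi}{\mathcal R(x)}\},
\]
where $\xi$ is uniform on the unit sphere. Then $\psi^*=0$ and $h=E|\xi_1|\,\|\mathcal R\|\ge\|\mathcal R\|/\sqrt{2n}$. Let the $\mathcal{SFO}$ return the exact gradient. It has the form $A^Tu$, where $u$ can be computed from $Ax$ and $\mu$. Thus $N$ iterations can be simulated by $2N$ products. By Lemma~\ref{lem:gauss}, for some admissible $A$ we have $\|\mathcal R(y)\|>1/(1200n)$ with probability at least $4/5$. The expected error is therefore at least $cN^{-3/2}$. The same simulation works for the $\mathcal{SFO}$ that differentiates a sampled term.

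For the second term, take $h=0$ and $f=\frac12\|\mathcal R\|^2$. The same argument gives $cN^{-2}$.

The third term is classical \cite{NY}. Take $h=0$ and $f(x)=\pm ax$ on $[-D/2,D/2]$, with $a=\sigma/(2\sqrt{Nm})$ and $N(0,\sigma^2)$ noise. The laws of the $Nm$ samples under the two signs have Kullback--Leibler divergence $1/2$, and hence total variation distance at most $1/2$. For one of the signs, the error is at least $aD/2$ with probability at least $1/4$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together prove \eqref{main}.

\begin{remark}\label{rem:axioms}
The function $h=\|\mathcal R\|$ has the smoothing function $(\|\mathcal R\|^2+\mu^2)^{1/2}$. It is convex and $1$-Lipschitz in $\mu$, and its gradient is $1/\mu$-Lipschitz, so it satisfies \cite[Definition~1]{WZ1}. The proof above gives an error of at least $c/N$ for it, in agreement with the classical bounds for linear equations \cite{Nem92}. So some property beyond that definition is necessary to improve on $1/\epsilon$.
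\end{remark}

\section{Applications}

We return to the two models considered in \cite{WZ1}.

\subsection{Conditional value-at-risk}

For a loss $c(z,\xi)$ and a level $\alpha\in(0,1)$, the objective in the variables $(z,t)$ is
\[
E\max\Big\{t,\ t+\frac{c(z,\xi)-t}{1-\alpha}\Big\}.
\]
Suppose that the losses are convex and uniformly smooth, and that their values and gradients are uniformly bounded on a compact convex feasible set. Then $t$ can be restricted to a bounded interval, and Definition~\ref{def:class} holds with $d=1$ and $q=2$. Differentiating a sampled term gives the $\mathcal{SFO}$. Theorem~\ref{thm:main} yields $\tilde O(\epsilon^{-2/3})$ iterations and $\tilde O(\epsilon^{-2})$ samples. This covers linear portfolio losses and nonlinear losses alike.

\subsection{Distributionally robust support vector machines}

The Wasserstein model with radius $\rho>0$, label cost $\kappa\ge0$ and regularization weight $\beta\ge0$ is
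\[
\min_{\|w\|\le t}\ \rho t+\frac\beta2\|w\|^2+E\max\{1-\ip{w}{\xi},\ 1+\ip{w}{\xi}-\kappa t,\ 0\}.
\]
Comparison with the origin shows that we may impose $t\le1/\rho$. For bounded data we have $d=1$, $q=3$ and $G\le\sup\|\xi\|+\kappa$, so the same bounds apply.

They also apply to multiclass and structured hinge losses, where $q$ is the number of labels and enters only through $\ln q$. The worst expected hinge loss over finitely many groups has depth two. When a maximum lies outside an expectation in this way, implementing Assumption~\ref{ass} generally requires the values of the inner expectations.

\section{Conclusion}

For nonsmooth components formed from smooth convex functions by maxima and expectations of bounded depth, the iteration complexity of mini-batch smoothing is $\tilde\Theta(\epsilon^{-2/3})$. It is attained together with the optimal sample complexity, up to logarithmic factors, using only the averaged stochastic gradients that existing smoothing methods already compute. The result is theoretical, and we have not tested the method numerically. The sharp dependence on $d$ and $\ln q$ remains open, as does the question of whether the same order can be reached with Euclidean projections and nearly linear memory.

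\end{document}
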